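# On the weight of the shortest polynomial threshold functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the integer weights of a polynomial threshold function (PTF) must be when it uses as few monomials as possible. We show that for $n$-variable Boolean functions the worst case is $2^{2^{n-o(n)}}$. The lower bound survives a generous allowance of extra monomials: for every $K\ge1$ there is a function such that each PTF with at most $K$ times the minimum number of monomials has weight at least $2^{2^{n-O(\sqrt{n\log(nK)})}}$. In the other direction, weight $2^{O(\sqrt n\,2^n)}$ suffices on any set of monomials that can represent the function, which improves the classical bound $2^{O(n2^n)}$. Finally, PTFs of minimum degree are shown to require weight $2^{\Omega(2^n/\sqrt n)}$ in the worst case. To our knowledge, the best previous bound was $2^{\Omega(2^{2n/5})}$.

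## 1. Introduction

A Boolean function (BF) $f:\{-1,1\}^n\to\{-1,1\}$ can be written as the sign of a polynomial in many ways. The usual costs of such a representation are its *degree*, its *length* (number of monomials) and its *weight* (total magnitude of the integer coefficients) [1, 2]. Oztop [3] proved that length $0.75\times2^n$ always suffices, and algorithms have been developed to find representations of minimum length [4]. Oztop and Asada [5] considered length and weight together. They showed that length $0.75\times2^n$ is compatible with weight $0.75\times2^{n2^{n-3}-2^{n-1}+5n}$.

This bound is doubly exponential, although weight $2^{3n/2}$ is enough when length is unrestricted. Can economy in monomials really be that expensive? We take up this question for representations that are as short as the function itself permits.

The closest known results restrict the degree. For degree one the worst-case weight is $2^{\Theta(n\log n)}$ [6-8]. Podolskii proved lower bounds that persist when the degree is increased [9]. He also showed that minimum degree can force weight $2^{\Omega(2^{2n/5})}$, against the upper bound $2^{O(n2^n)}$ [10]. For length, Goldmann, Håstad and Razborov [11] separated polynomial length from polynomial weight. Their bound applies to PTFs of every length, so it cannot exceed $2^{O(n)}$. The substitution of Krause and Pudlák [12] transfers statements about degree to length, but it triples the number of variables. We know of no earlier study of the worst-case weight at minimum length.

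The difficulty is that a length restriction leaves the choice of monomials free, and the best choice is unknown. Our main result handles all choices at once, without determining the minimum length.

## 2. Basic definitions and results

Table 1 collects the general notation.

*Table 1. Notation.*

| | |
|---|---|
| $[n]$ | The set $\{1,\dots,n\}$ |
| $\log$ | Logarithm to base 2 |
| $\mathcal H_n$ | The $n$-th Kronecker power of $\begin{bmatrix}1&1\\1&-1\end{bmatrix}$, whose columns list the values of the monomials |
| $e_k$ | The $k$-th unit vector |
| $\mathbb F_q$, $\mathrm{Tr}$ | The field with $q$ elements ($q$ a power of 2), and its trace to $\mathbb F_2$ |
| $\mathbf 1[\cdot]$ | The 0/1 indicator of a condition |

*Definition* (PTF, length, weight). A real multilinear polynomial $p$ is a PTF for $f$ if $f(x)p(x)>0$ for all $x\in\{-1,1\}^n$. Its length is the number of its non-zero coefficients. If the coefficients are integers, its weight $W$ is the sum of their absolute values. In that case $1\le f(x)p(x)\le W$ for all $x$.

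When convenient we identify the cube with $\mathbb F_2^n$, so that the monomials are its characters. The following facts are standard.

**Lemma 1.** *Length is subadditive and submultiplicative. A function that is constant on the cosets of a subgroup of index $S$ has length at most $S$. A character that is non-trivial on a subgroup has mean zero on each of its cosets.*

**Lemma 2.** *The signs of $N$ linear forms on $\mathbb R^D$ take at most $(2N+1)^D$ values in $\{-,0,+\}^N$.*

*Proof.* A new non-zero form splits a cell into at most three parts, and splits it only if the cell meets its kernel. So the maximum number of cells satisfies $F(N,D)\le F(N-1,D)+2F(N-1,D-1)$, and the bound follows by induction. □

## 3. Contributions

*Definition* (PTF density, constrained weight). As in [5], the density $\mathcal D_f$ is the least length of a PTF for $f$, and $\mathcal W_f[\textit{condition}]$ is the least weight of an integer PTF for $f$ that meets the condition. The PTF degree of $f$ is the least degree of a PTF for $f$.

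The results are listed in Table 2. Theorem 3 is the main one.

*Table 2. Summary of results.*

| Constraint on the PTF | Function class | Bound on $\log\mathcal W_f$ | Source |
|---|---|---|---|
| Any feasible set of monomials | All BFs | $\le\sqrt n\,2^{n-2}+2n$ | Theorem 1 |
| Degree $d$, where $1\le d\le n-6$ | Some BF of PTF degree $d$ | $\ge\binom{n-7}{d-1}$ | Theorem 2 |
| Length at most $K\mathcal D_f$ | Some BF | $\ge2^{n-O(\sqrt{n\log(nK)})}$ | Theorem 3 |

For Theorem 3 we borrow the depth-robust graphs of Erdős, Graham and Szemerédi [13].

**Lemma 3** *(Erdős, Graham, Szemerédi). There is a constant $c$ such that for every $M\ge2$ some directed acyclic graph with at most $cM\log M$ edges retains a directed path on $M$ vertices after the deletion of any $M$ or fewer vertices.*

## 4. Weight upper bound on PTFs with prescribed monomials

**Theorem 1.** *If an $n$-variable BF has a PTF using only monomials from a set $B$, then it has an integer PTF using only monomials from $B$ with weight at most $2^{\sqrt n\,2^{n-2}+2n}$.*

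As in [5-7], the proof uses Cramer's rule. The gain comes from the well-known diagonal form of $\mathcal H_n$ over the integers, which makes its minors highly divisible.

**Lemma 4.** *Let $\nu(k)$ be the total size of the $k$ smallest subsets of $[n]$. Every $k\times k$ minor of $\mathcal H_n$ equals $2^{\nu(k)}$ times an integer of absolute value at most $2^{\sqrt n\,2^{n-2}}$.*

*Proof.* Take the $n$-th Kronecker power of

$$\begin{bmatrix}1&1\\1&-1\end{bmatrix}=\begin{bmatrix}1&0\\1&1\end{bmatrix}\begin{bmatrix}1&0\\0&-2\end{bmatrix}\begin{bmatrix}1&1\\0&1\end{bmatrix}.$$

The outer factors are integer matrices, and the middle factor is diagonal with entries $(-2)^{|T|}$, $T\subseteq[n]$. By the Cauchy-Binet formula the minor is divisible by $2^{\nu(k)}$. By Hadamard's inequality its absolute value is at most $2^{nk/2}$. Finally,

$$\frac{nk}2-\nu(k)\le\sum_{|T|<n/2}\Big(\frac n2-|T|\Big)=\frac12\sum_{T}\Big|\frac n2-|T|\Big|\le\sqrt n\,2^{n-2},$$

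because the size of a uniformly random $T$ has variance $n/4$. □

***Proof of Theorem 1.*** Let $k=|B|$. The inequalities $f(x)p(x)\ge1$ define a non-empty polyhedron of coefficient vectors in $\mathbb R^B$. It has a vertex $\boldsymbol w$, since the columns of $\mathcal H_n$ are independent. Thus $\boldsymbol{Aw}=\boldsymbol b$ for an invertible $k\times k$ submatrix $\boldsymbol A$ of $\mathcal H_n$ and a $\pm1$ vector $\boldsymbol b$.

Each component of $|\det\boldsymbol A|\,\boldsymbol w$ is a signed sum of $k$ minors of order $k-1$. By Lemma 4, dividing by $2^{\nu(k-1)}$ gives an integer PTF of weight at most $k^2\,2^{\sqrt n\,2^{n-2}}$. □

***Corollary to Theorem 1.*** *Every $n$-variable BF satisfies $\mathcal W_f[\text{length}\le\mathcal D_f]\le2^{\sqrt n\,2^{n-2}+2n}$.*

Since $\mathcal D_f\le0.75\times2^n$, this improves the general bound of [5] for every $n\ge11$.

## 5. Weight lower bound on PTFs of minimum degree

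**Theorem 2.** *For $1\le d\le n-6$ there is an $n$-variable BF $f$ of PTF degree $d$ with*

$$\mathcal W_f[\text{degree}\le d]\ge2^{\binom{n-7}{d-1}}.$$

Like Podolskii [10], we connect many small amplifiers in series. We do this for interpolation problems, and then pass from a large inverse matrix to large weights as Alon and Vu do [8]. In this section the variables take values in $\{0,1\}$, and $p_T$ denotes the coefficient of $\prod_{i\in T}x_i$ in $p$.

*Definition* ($d$-basis). A set $A\subseteq\{0,1\}^n$ is a $d$-basis if every function $v$ on the cube agrees on $A$ with exactly one multilinear polynomial $I_Av$ of degree at most $d$. For example, every Hamming ball of radius $d$ is a $d$-basis.

For a subcube $Q$ with set of free coordinates $T$, let $\partial_Qv$ be the alternating sum of $v$ over $Q$, with positive sign at the top vertex. If $\deg p\le|T|$, then $\partial_Qp=p_T$.

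*Definition* (Gain). The pair $(n,d)$ has gain $\gamma$ if there are a $(d+1)$-dimensional subcube $Q$ and a $d$-set $T$ such that, for every $v:\{0,1\}^n\to\mathbb R$ and every real $c$, some $d$-basis $A$ satisfies

$$|(I_Av)_T-c|\ge\gamma\,|\partial_Qv|. \qquad\text{Eq. 1}$$

By permuting coordinates, $T$ can be made any prescribed $d$-set.

**Lemma 5.** *The pair $(7,1)$ has gain 2.*

*Proof.* Let $\varphi=x_2+\dots+x_6-4x_7$. Let $Z$ consist of $0$, $e_1$, and the five points with $x_1=0$, $x_7=1$ and exactly four ones among $x_2,\dots,x_6$. These are seven affinely independent zeros of $\varphi$. Hence $A=Z\cup\{e_2\}$ and $A'=Z\cup\{e_1+e_2\}$ are 1-bases, and $I_{A'}v-I_Av$ is a multiple of $\varphi$.

Evaluation at $e_1+e_2$ shows that the multiplier is $\partial_Qv$, where $Q=\{0,e_1,e_2,e_1+e_2\}$. The two coefficients of $x_7$ therefore differ by $4|\partial_Qv|$, so one of them is at least $2|\partial_Qv|$ away from $c$. □

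**Lemma 6.** *If $(n-1,d)$ or $(n-1,d-1)$ has gain $\gamma$, then so does $(n,d)$. If they have gains $\gamma_0$ and $\gamma_1$ respectively, then $(n,d)$ has gain $\gamma_0\gamma_1$.*

*Proof.* Let $v_0,v_1$ be the restrictions of $v$ to $x_n=0,1$. If $A_0$ is a $d$-basis and $A_1$ is a $(d-1)$-basis of $\{0,1\}^{n-1}$, then $A=(A_0\times\{0\})\cup(A_1\times\{1\})$ is a $d$-basis, with

$$I_Av=p_0+x_np_1,\qquad p_0=I_{A_0}v_0,\qquad p_1=I_{A_1}(v_1-p_0).$$

Write $(Q_0,T_0)$ and $(Q_1,T_1)$ for the witnesses of the assumed gains.

i. Suppose $(n-1,d)$ has gain $\gamma$. Use $Q=Q_0\times\{0\}$ and $T=T_0$, with $A_1$ arbitrary.

ii. Suppose $(n-1,d-1)$ has gain $\gamma$. Use $Q=Q_1\times\{0,1\}$ and $T=T_1\cup\{n\}$. Let $A_0$ be a ball of radius $d$ containing $Q_1$. Then $\partial_{Q_1}(v_1-p_0)=\partial_Qv$, and we choose $A_1$ by Eq. 1 applied to $v_1-p_0$.

iii. Suppose both have gains. Arrange that $T_0$ is the set of free coordinates of $Q_1$. Choose $A_0$ so that

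$$|\partial_{Q_1}(v_1-p_0)|=|(p_0)_{T_0}-\partial_{Q_1}v_1|\ge\gamma_0|\partial_{Q_0}v_0|.$$

Then choose $A_1$ so that $|(p_1)_{T_1}-c|\ge\gamma_1|\partial_{Q_1}(v_1-p_0)|$. This gives Eq. 1 for $Q=Q_0\times\{0\}$ and $T=T_1\cup\{n\}$. □

***Proof of Theorem 2.*** By Lemmas 5 and 6 and Pascal's rule, $(n,d)$ has gain $\gamma=2^{\binom{n-7}{d-1}}$. Apply Eq. 1 to the $\pm1$ parity function with $c=0$, obtaining a $d$-basis $A$. There are numbers $\mu_x$ such that $p_T=\sum_{x\in A}\mu_xp(x)$ whenever $\deg p\le d$, and Eq. 1 gives $\sum|\mu_x|\ge2^{d+1}\gamma$.

Interpolate the signs of the $\mu_x$ on $A$, counting zero as positive. Add a small constant to remove any zeros on the cube, and let $f$ be the sign of the result. Every integer PTF $p$ for $f$ of degree at most $d$ has $p_T\ge\sum|\mu_x|\ge2^{d+1}\gamma$. In the $\pm1$ variables the corresponding coefficient is $\pm2^{-d}p_T$. So the degree is exactly $d$ and the weight exceeds $\gamma$. □

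***Corollary to Theorem 2.*** *The worst-case weight at minimum degree lies between $2^{\Omega(2^n/\sqrt n)}$ and $2^{O(\sqrt n\,2^n)}$.*

*Proof.* Take $d=\lfloor(n-5)/2\rfloor$ for the lower bound, and use Theorem 1 for the upper bound. □

## 6. Boolean functions whose short PTFs have large weight

**Theorem 3.** *There is a constant $C$ such that for all $n\ge2$ and $K\ge1$ some $n$-variable BF $f$ satisfies*

$$\log\mathcal W_f[\text{length}\le K\mathcal D_f]\ge2^{\,n-C\sqrt{n\log(nK)}}. \qquad\text{Eq. 2}$$

We construct the function in this section and prove the bound in the next. The plan is to attach certain averages of a PTF to the nodes of a directed graph, so that the signs of $f$ force these averages to double along every link. A competing PTF may spoil the doubling by using other monomials. We test it in many settings, and in one of them few such monomials matter. Random signs in $f$ ensure that these few monomials spoil only few nodes, and Lemma 3 then leaves a long intact path.

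**Parameters.** Let $C$ be sufficiently large. If $n\le C^2\log(nK)$, Eq. 2 holds for any $f$ other than a signed monomial. So assume $n>C^2\log(nK)$; in particular, $n$ is large.

Let $q$ be the least power of 4 with $\sqrt q\ge Kn^{20}$, so that $\log q\le42\log(nK)$. Let $u$ be the largest integer with $(u^2+48)\log q\le n$. Then $2\le u\le\sqrt n$. Put

$$S=q^{u^2-2u},\qquad M=\lfloor S/n^7\rfloor,\qquad D=\lfloor2M/n\rfloor,\qquad h=20n+1.$$

The maximality of $u$ gives

$$\log S>n-(4u+49)\log q\ge n-53\sqrt{n\log q}\ge n/2. \qquad\text{Eq. 3}$$

**The graph.** Take the graph of Lemma 3. Delete its vertices of total degree above $n^2$, of which there are at most $M/2$, and then its isolated vertices. The remaining graph $G$ has at most $n^2M$ edges. It retains a directed path on $M$ vertices after any $M/2$ further deletions.

Replace each edge $v\to v'$ of $G$ by a directed path $v=g_0\to g_1\to\dots\to g_{2u}=v'$. We call the vertices of the new graph *nodes* and its edges *links*. There are at most $n^3M$ nodes, each on at most $n^2$ links. Fix a numbering $\mathrm{rank}(g)$ by positive integers that increases along links. The node $g_{2k}$ has *column type*, and $g_{2k-1}$ has *row type* with *index* $k$.

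Color the edges of $G$ with at most $2n^2$ colors so that edges sharing a vertex have different colors. Give an interior node $g_i$ the color (color of its edge, $i$), and give all original vertices one further color. This uses at most $n^3$ colors.

**The cosets.** Let $X=\mathbb F_q^u\otimes\mathbb F_q^u$ be the space of $u\times u$ matrices. For $s\in\mathbb F_q$ put $\alpha_s=(1,s,\dots,s^{u-1})$. For $k\in[u]$ fix a two-dimensional subspace $P_{s,k}\subseteq\mathbb F_q^u$ containing $\alpha_s$ and $e_k$. Define

$$V_g(s)=\begin{cases}P_{s,k}\otimes\mathbb F_q^u&\text{if } g \text{ has row type and index }k,\\ \mathbb F_q^u\otimes P_{s,1}&\text{if } g \text{ has column type.}\end{cases}$$

Each of these subspaces has index $S$ in $X$, and nodes of the same color have the same subspace.

Each vertex $v$ of $G$ will receive a position $a_v\in X$. On the edge $v\to v'$, the position $a_{g_i}$ takes its first $\lceil i/2\rceil$ rows from $a_{v'}$ and its other rows from $a_v$. Thus the positions of the two ends of a link differ only in row $k$, where $k$ is the index of its row-type end.

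A node $g$ *collides at* $s$ if another node of the same color has its position in $a_g+V_g(s)$.

**Lemma 7.** *The positions can be chosen so that, on average over $s\in\mathbb F_q$, at most $M/n$ nodes collide at $s$.*

*Proof.* Choose the $a_v$ independently and uniformly. Two nodes of the same color are either distinct original vertices or lie on disjoint edges, so their positions are independent and uniform. For each $s$, the expected number of colliding nodes is therefore at most $(n^3M)^2/S\le M/n$. □

We fix such positions from now on.

**The variables.** An input consists of a matrix $a\in X$ and four *ports*, two of row type and two of column type. Port $\rho$ holds elements $x_\rho,x'_\rho\in\mathbb F_{q^2}$ and a string $\zeta_\rho$ of $8\log q$ bits. This takes $(u^2+48)\log q$ variables. The remaining variables are dummies.

A *key* is an element $\kappa\in\mathbb F_{q^2}$, which we also write as a pair $(s,\sigma)\in\mathbb F_q^2$ through a fixed bijection. Encode each key by $\frac12\log q$ hexadecimal digits, and allot 16 bits of $\zeta$ to each digit position. A key then names one bit in each position. Let $\mathrm{sel}_\kappa(\zeta)\in\{0,1\}$ be the product of the named bits, which has length $\sqrt q$. Let $\zeta^\kappa$ have ones exactly at the named bits. Then $\mathrm{sel}_{\kappa'}(\zeta^\kappa)=\mathbf 1[\kappa'=\kappa]$.

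A *slot* of a node $g$ is a triple $j=(g,\rho,b)$, where $\rho$ is one of the two ports of the same type as $g$, and $b\in[h]$. Its *label* is (color of $g$, $b$). Encode all labels, and one extra blank label, by distinct $\ell$-bit strings, where $2^\ell\le n^5$.

Fix a binary basis of $\mathbb F_{q^2}$. Under the key $\kappa$, read the first bit of $x_\rho+\kappa x'_\rho$ as a sign $\varepsilon_{\rho,\kappa}\in\{-1,1\}$, and the next $\ell$ bits as a string $\mathrm{lab}_{\rho,\kappa}$. Hiding inputs behind a key in this way is a variant of the Krause-Pudlák substitution [12].

*Definition* (The function $f_\theta$). Given a sign $\theta_j\in\{-1,1\}$ for every slot $j$, let $f_\theta=\mathrm{sgn}(p_\theta+\frac12)$, where $p_\theta$ is the integer-valued function

$$p_\theta=\sum_{j=(g,\rho,b)}\ \sum_{\kappa=(s,\sigma)}\theta_j\,3^{\mathrm{rank}(g)}\,\mathrm{sel}_\kappa(\zeta_\rho)\;\varepsilon_{\rho,\kappa}\;\mathbf 1[\mathrm{lab}_{\rho,\kappa}=\text{label of }j]\;\mathbf 1[a\in a_g+V_g(s)]. \qquad\text{Eq. 4}$$

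**Lemma 8.** *For every $\theta$ we have $\mathcal D_{f_\theta}\le5n^{10}q^{5/2}S$.*

*Proof.* Group the terms of Eq. 4 by port, key and label. There are at most $4q^22^\ell$ groups. Each group is a product of three factors: a selector of length $\sqrt q$, a signed label indicator of length $2^\ell$, and a function of $a$ that is constant on the cosets of a subgroup of index $S$. Apply Lemma 1 and add one monomial for the constant. □

## 7. Weight lower bound on PTFs with length at most $K\mathcal D_f$

*Definition* (Setting). A setting is a tuple $(s,t,\sigma_1,\dots,\sigma_4)\in\mathbb F_q^6$. It assigns the keys $(s,\sigma_1),(s,\sigma_2)$ to the row ports and $(t,\sigma_3),(t,\sigma_4)$ to the column ports.

In a given setting, $\kappa_\rho$ denotes the key of port $\rho$, and the sign and label of the port are read with this key. For a row node, $V_g$ and collisions refer to $s$. For a column node they refer to $t$.

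Consider a link $\lambda$ whose row-type end has index $k$. Put $E_\lambda=P_{s,k}\otimes P_{t,1}$, and let $a_\lambda$ be the position of its column-type end. Since $e_k\in P_{s,k}$, we have

$$a_\lambda+E_\lambda\subseteq a_g+V_g\quad\text{for both ends }g\text{ of }\lambda. \qquad\text{Eq. 5}$$

*Definition* (Test, reading). A test is a triple $\tau=(\lambda,j,b)$, where $\lambda$ is a link $g\to g'$, $j$ is a slot of $g'$, and $b\in[h]$. Its slots are $j_3=j$ and the two slots $j_1,j_2$ of $g$ with last coordinate $b$. In a given setting, the test draws an input as follows.

- The dummies are set to zero, and $\zeta_\rho=\zeta^{\kappa_\rho}$ for each port.
- The matrix $a$ is uniform on $a_\lambda+E_\lambda$.
- The pairs $(x_\rho,x'_\rho)$ are uniform subject to the ports of $j_1,j_2,j_3$ showing the labels of these slots, and the fourth port showing the blank label.

The matrix and the four pairs are independent. The signs $\varepsilon_1,\varepsilon_2,\varepsilon_3$ shown by the ports of $j_1,j_2,j_3$ are then independent and uniform. The readings of a polynomial $p$ are

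$$R_\tau(j_i;p)=\mathbb E[\varepsilon_i\,p]\quad(i=1,2,3),\qquad R_\tau(*;p)=\mathbb E[\varepsilon_1\varepsilon_2\varepsilon_3\,p].$$

They are linear in $p$, and their definition does not involve $\theta$.

**Lemma 9.** *Let $p$ be an integer PTF for $f_\theta$ of weight $W$, and let $\tau$ be a test on a link whose ends do not collide. Write $\theta_i=\theta_{j_i}$. Then $1\le\theta_3R_\tau(j_3;p)\le W$ and*

$$\theta_3R_\tau(j_3;p)\ge\theta_1R_\tau(j_1;p)+\theta_2R_\tau(j_2;p)-\theta_1\theta_2\theta_3R_\tau(*;p). \qquad\text{Eq. 6}$$

*Proof.* By Eq. 5 and the absence of collisions, on the inputs of the test Eq. 4 reduces to

$$p_\theta=3^{\mathrm{rank}(g)}(\theta_1\varepsilon_1+\theta_2\varepsilon_2)+3^{\mathrm{rank}(g')}\theta_3\varepsilon_3 .$$

The last term dominates, so $f_\theta=\theta_3\varepsilon_3$ and $1\le\theta_3\varepsilon_3p\le W$. Averaging gives the first claim. For the second, expand and average the inequality

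$$(1-\theta_1\theta_3\varepsilon_1\varepsilon_3)(1-\theta_2\theta_3\varepsilon_2\varepsilon_3)\,\theta_3\varepsilon_3\,p\ge0.$$

□

Eq. 6 would give doubling at once if $R_\tau(*;p)$ vanished and each slot had the same reading in all tests. We next identify the monomials that can prevent this.

A monomial is the product of a character $\chi_X$ of $a$, characters $\chi_\rho$ of the four pairs $(x_\rho,x'_\rho)$, and a character of the remaining variables. It *touches* port $\rho$ if $\chi_\rho$ is non-trivial. It *fits* a setting if every $\chi_\rho$ is trivial on the subgroup $\{x_\rho+\kappa_\rho x'_\rho=0\}$.

*Definition* (Stray monomial). A monomial is stray in a setting if it fits the setting and one of the following holds.

i. It touches at least two ports.

ii. It touches exactly one port $\rho$, and for some link $\lambda$ the character $\chi_X$ is trivial on $E_\lambda$ but not on $V_g$, where $g$ is the end of $\lambda$ with the type of $\rho$.

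**Lemma 10.** *If the monomial $\chi$ is not stray, then $R_\tau(*;\chi)=0$ for every test. Moreover, for each slot $j$, the reading $R_\tau(j;\chi)$ is the same in all tests having $j$ among their slots.*

*Proof.* Translating a pair $(x_\rho,x'_\rho)$ by an element of $\{x_\rho+\kappa_\rho x'_\rho=0\}$ changes neither its sign nor its label. So if $\chi$ does not fit, all its readings vanish by Lemma 1.

Otherwise $\chi$ touches at most one port. Each reading factors over $a$ and the four ports, and the sign of an untouched port contributes a zero factor. Hence $R_\tau(*;\chi)=0$, and $R_\tau(j;\chi)=0$ unless $\chi$ touches the port of $j=(g,\rho,b)$.

In that remaining case, the factor from port $\rho$ depends only on the label of $j$, and the fixed variables contribute a constant. If $\chi_X$ is trivial on $V_g$, the factor from $a$ is $\chi_X(a_g)$ by Eq. 5. If not, then $\chi_X$ is non-trivial on $E_\lambda$ because $\chi$ is not stray, and this factor is zero. None of these values depends on the test. □

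**Lemma 11.** *A fixed monomial is stray in at most a fraction $n/q^3$ of the settings.*

*Proof.* A non-trivial character of $(x,x')$ has the form $(-1)^{\mathrm{Tr}(cx+c'x')}$ with $(c,c')\ne(0,0)$. It is trivial on $\{x+\kappa x'=0\}$ only if $c\kappa+c'=0$, which holds for at most one key. So fitting prescribes the key of each touched port. Two keys prescribe at least three coordinates of the setting, which settles case i.

For case ii, write $\chi_X(y\otimes z)=(-1)^{\mathrm{Tr}\,\beta(y,z)}$ with $\beta$ an $\mathbb F_q$-bilinear form. For subspaces $Y$ and $Z$, the character is trivial on $Y\otimes Z$ exactly when $\beta$ vanishes on $Y\times Z$.

Suppose the touched port has row type. Its key is correct with probability at most $q^{-2}$, and this fixes $s$. If $\chi_X$ is non-trivial on $P_{s,k}\otimes\mathbb F_q^u$, choose $y\in P_{s,k}$ with $\beta(y,\cdot)\ne0$. Triviality on $P_{s,k}\otimes P_{t,1}$ requires $\beta(y,\alpha_t)=0$, and the left side is a non-zero polynomial in $t$ of degree less than $u$. Over all $k$, this leaves at most $u^2\le n$ values of $t$.

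For a column port, the key fixes $t$. Choose $z\in P_{t,1}$ with $\beta(\cdot,z)\ne0$. The equation $\beta(\alpha_s,z)=0$ then leaves fewer than $u$ values of $s$. □

The coefficients of the stray monomials may be enormous, so we cannot treat them as a small error. Instead we show that at most nodes there is a test in which their contribution has a helpful sign.

Fix a setting and a real polynomial $r$. For a link $\lambda$ and a slot $j$ of its head, consider the $h$ tests $(\lambda,j,b)$, recalling that $h$ is odd. Let $m(\lambda,j)$ be the first of them at which the reading $R_{(\lambda,j,b)}(j;r)$ takes its median value.

*Definition* (Reliable node). A node $g$ is reliable for $r$ if the following holds for every link $\lambda^-$ entering $g$, every link $\lambda$ leaving $g$, every slot $j$ of the head of $\lambda$, and every $\eta\in\{-1,1\}$. There is a test $\tau=(\lambda,j,b)$, with slots $j_1,j_2$ at $g$, such that

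$$\eta\,\big[R_{m(\lambda,j)}(j;r)-R_\tau(j;r)\big]\ge0, \qquad\text{Eq. 7}$$

$$\sum_{i=1}^2\theta_{j_i}\big[R_\tau(j_i;r)-R_{m(\lambda^-,j_i)}(j_i;r)\big]-\eta\,\theta_{j_1}\theta_{j_2}R_\tau(*;r)\ge0. \qquad\text{Eq. 8}$$

**Lemma 12.** *There is a choice of $\theta$ such that, in every setting and for every real polynomial $r$ of length at most $D$, fewer than $3D$ nodes are unreliable.*

*Proof.* Choose the signs $\theta_j$ independently and uniformly. First fix the setting and $r$, which fixes the median tests.

Fix also $g,\lambda^-,\lambda,j,\eta$. By the definition of the median, Eq. 7 holds for at least $10n$ values of $b$, and these values do not depend on $\theta$. For each of them, the left side of Eq. 8 has mean zero over the four values of $(\theta_{j_1},\theta_{j_2})$. So Eq. 8 holds with probability at least $1/4$, independently for different $b$. Hence $g$ is unreliable with probability at most

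$$n^4\cdot2h\cdot2\cdot(3/4)^{10n}\le2^{-3n}.$$

This event involves only the signs of the slots of $g$, so the events for different nodes are independent. There are at most $2^n$ nodes. Thus the probability that $3D$ or more are unreliable is at most $(2^n2^{-3n})^{3D}=2^{-6nD}$.

Now let $r$ vary. In a fixed setting, consider the following linear forms in $r$:

- the differences $R_{(\lambda,j,b)}(j;r)-R_{(\lambda,j,b')}(j;r)$, whose signs determine the median tests and the truth of Eq. 7;
- the left sides of Eq. 8, for all $\lambda^-$ and $\tau$, all values of the three signs, and all $h^2$ candidates for the two median tests.

These forms do not depend on $\theta$, and their signs determine, for every $\theta$, which nodes are reliable. There are $n^{O(1)}$ forms per node, hence fewer than $2^{2n-2}$ in all.

On a fixed set of $D$ monomials, Lemma 2 allows at most $2^{2nD}$ sign vectors. There are at most $2^{nD}$ such sets and $q^6\le2^n$ settings. So only $2^{4nD}$ cases need to be considered, and the total failure probability is at most $2^{-2nD}<1$. □

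***Proof of Theorem 3.*** Take $\theta$ from Lemma 12 and put $f=f_\theta$. Let $p$ be an integer PTF for $f$ with length at most $K\mathcal D_f$ and weight $W$. By Lemmas 8 and 11, in a uniformly random setting the expected number of stray monomials of $p$ is at most

$$K\cdot5n^{10}q^{5/2}S\cdot\frac n{q^3}\le\frac{5S}{n^9}\le\frac Mn .$$

By Lemma 7, the expected number of colliding nodes is also at most $M/n$. So we can fix a setting in which these two numbers sum to at most $D$.

Let $r$ be the sum of the stray terms of $p$, and use $r$ to define the median tests. Call a node *bad* if it collides or is unreliable for $r$. There are at most $4D\le M/2$ bad nodes.

Delete from $G$ every bad vertex, and the tail of every edge with a bad interior node. A directed path on $M$ vertices remains. It gives a path of $2u(M-1)\ge M+1$ links containing no bad node.

For a link $\lambda$ of this path and a slot $j$ of its head, put

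$$w(\lambda,j)=\theta_jR_{m(\lambda,j)}(j;p).$$

By Lemma 9, $1\le w(\lambda,j)\le W$. Let $\lambda^-,\lambda$ be consecutive links of the path. Apply the reliability of their common node with $\eta=\theta_j$ to obtain a test $\tau$. By Lemma 10, the left sides of Eq. 7 and Eq. 8 do not change when the readings of $r$ are replaced by those of $p$. Using Eq. 7, Eq. 6 and Eq. 8 in turn,

$$\begin{aligned}w(\lambda,j)&\ge\theta_jR_\tau(j;p)\\&\ge\theta_{j_1}R_\tau(j_1;p)+\theta_{j_2}R_\tau(j_2;p)-\theta_j\theta_{j_1}\theta_{j_2}R_\tau(*;p)\\&\ge w(\lambda^-,j_1)+w(\lambda^-,j_2).\end{aligned}$$

Thus $\min_jw(\lambda,j)$ at least doubles from each link to the next, and $W\ge2^M$. Finally, Eq. 3 and $\log q\le42\log(nK)$ give $M\ge2^{n-C\sqrt{n\log(nK)}}$. □

***Corollary to Theorem 3.*** *Taking the maximum over all $n$-variable BFs,*

$$n-O\big(\sqrt{n\log n}\big)\le\log\log\max_f\mathcal W_f[\text{length}\le\mathcal D_f]\le n+\tfrac12\log n. \qquad\text{Eq. 9}$$

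*Moreover, for every $\epsilon>0$ there is $\delta>0$ such that, for all large $n$, some $f$ has $\mathcal W_f[\text{length}\le2^{\delta n}\mathcal D_f]\ge2^{2^{(1-\epsilon)n}}$.*

*Proof.* For Eq. 9, combine Theorem 1 with the case $K=1$ of Theorem 3. For the second claim, take $K=2^{\delta n}$ with $\delta=\epsilon^2/(2C^2)$. □

## 8. Conclusion

Every BF has a PTF whose coefficients have $O(n)$ bits. We have shown that a shortest PTF may need a coefficient with $2^{n-o(n)}$ bits, and that allowing $2^{o(n)}$ times as many monomials does not remove this need. On the other hand, $O(\sqrt n\,2^n)$ bits per coefficient always suffice. For minimum degree, the worst-case number of bits is now determined within a factor $O(n)$.

Three matters remain open. The lower-order terms in Eq. 9 do not match. The functions of Theorem 3 are obtained by random choices, and we have no explicit example. Finally, their density is $o(2^n)$, so the theorem gives no lower bound at the fixed length $0.75\times2^n$ studied in [5].
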